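# A Sobolev Law and a Sharp Data Processing Inequality for Sliced Mutual Information on Closed Feature Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced mutual information (SMI) between features and labels is used as a proxy for margin and intrinsic dimensionality, and it can grow from layer to layer. We determine what it measures, and how much it can grow, when the features have a density bounded above and below on a smooth closed manifold of dimension $d\ge2$. Suppose that no tangent plane meets the manifold a second time, as is the case for features of unit norm. Then, uniformly over all labelings with class probabilities bounded below, SMI is comparable to the squared Sobolev norm of order $-(d-1)/2$ of the label function. Without the tangent condition, the lower bound loses an arbitrarily small amount of order.

Under the same assumptions we obtain a data processing inequality. A smooth network whose Jacobian has rank at least $r\ge2$ everywhere can raise SMI from $\delta$ to at most $C\delta^{(r-1)/(d-1)}$, and this exponent is optimal. For $d\geq3$ we prove a weaker polynomial bound for Lipschitz networks, including ReLU networks, whose features have dimension above one. We also derive sharp laws for margin, for label noise and, when $d\ge3$, for weak learning from fixed features. All results concern population SMI, and the constants depend on the manifold.

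## 1 INTRODUCTION

Wongso, Ghosh and Motani (2023) proposed analyzing deep neural networks (DNNs) through $SI(T;Y)$, the average mutual information (MI) between the label $Y$ and a random one-dimensional projection of a layer $T$. In their experiments it rises with depth, falls under label noise and tracks the generalization gap. They attribute this to its sensitivity to margin and intrinsic dimensionality (ID).

Their theoretical support is a lower bound for two classes concentrated in two balls, in which ID means the dimension of a linear subspace. This leaves open what a given value of SMI says about curved features and general labels. We answer that question under a manifold model.

**On what SMI measures.** Decompose the label function into components with different length scales $\gamma$ on a $d$-dimensional feature manifold. We show that SMI weights the energy at scale $\gamma$ by $\gamma^{d-1}$. Thus $SI^{1/(d-1)}$ acts as an effective margin.

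**On depth.** SMI does not obey the data processing inequality (DPI), which is one reason it is regarded as usable information in the sense of Xu et al. (2020). We show that the effective margin does obey a DPI, up to a constant, along smooth networks with controlled derivatives. Such a network can change the order of magnitude of SMI only by lowering the ID.

**Related work.** SMI was introduced by Goldfeld and Greenewald (2021), who observed that processing can increase it. Margin bounds appear in Wongso et al. (2022, 2023). Goldfeld et al. (2022) compute high-dimensional Gaussian asymptotics, and Semenenko et al. (2025) show that SMI decays with dimension and rewards redundancy. We know of no earlier two-sided description of SMI on curved manifolds, and no quantitative DPI for SMI under nonlinear maps.

The exponent $(d-1)/2$ is classical. The Radon transform on $\mathbb R^d$ gains that many derivatives in $L^2$ (Natterer, 1986), and the mean squared $L^2$ norm of projections is a Coulomb energy (Mattila, 2015). Brandolini et al. (2007) prove the corresponding average Fourier decay for surfaces. Guillemin and Sternberg (1977) study smoothly weighted Radon transforms by pseudodifferential methods, which we borrow. On the round sphere the relevant spectrum is explicit, and the same eigenvalues appear in Abbe and Boix-Adserà (2022). The closest result is by Park and Slepčev (2023). They compare the sliced Wasserstein distance with $\dot H^{-(d+1)/2}$ on flat convex domains, for measures that agree near the boundary.

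The new difficulty is that MI divides by the density of each projection. On a curved manifold this density can vanish or blow up at critical values, and the projections need not be Morse functions. Lemmas 2–4 handle these degeneracies.

**Contributions.** Under the manifold model of Section 2, we prove the following.

1. SMI has a two-sided description by a Sobolev norm, valid for all labelings with class probabilities bounded below (Theorem 1). A sharp margin bound for classes of any shape follows (Corollary 1.1).
2. SMI satisfies a DPI with optimal exponent for smooth networks of Jacobian rank at least two (Theorem 2). A polynomial DPI holds for Lipschitz networks whose features have dimension above one, when $d\ge3$ (Theorem 3).
3. Memorizing label noise on $n$ cells contributes SMI of order $n^{-(d-1)/d}$ times the noise rate, under the tangent condition (Theorem 4).
4. For fixed features with $d\ge3$ and balanced binary labels, order $1/SI$ samples suffice to reduce the squared loss by order $SI$. This is optimal in the worst case (Theorem 5).

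## 2 SMI ON A FEATURE MANIFOLD

**Overview.** We describe the model and state the main theorem. All proofs are in Appendix A.

**Preliminaries.** Labels take finitely many values, with probabilities $\pi_y\ge\pi_0>0$. For $X\in\mathbb R^D$,
$$SI(X;Y)=\mathbb E_\theta\, I(\theta^TX;Y),\qquad \theta\sim\mathrm{Unif}(\mathbb S^{D-1}).$$
Replacing $\theta$ by a standard Gaussian vector does not change this value. The variable $X$ may be the input or any hidden layer.

### 2.1 Regular Representations

**Definition 1.** *$X$ is a **regular representation of ID $d\ge2$** if it takes values in a smooth compact $d$-dimensional submanifold $M\subset\mathbb R^D$ without boundary, and has a density $\rho$ on $M$ with $0<\rho_-\le\rho\le\rho_+$. We call $M$ **exposed** if $M\cap(x+T_xM)=\{x\}$ for every $x\in M$.*

Every submanifold of a sphere is exposed. The density need not be continuous.

Let $e_j$ be orthonormal eigenfunctions of $-\Delta$ on $M$, with eigenvalues $\lambda_j$ and length scales $\gamma_j=(1+\lambda_j)^{-1/2}$. The norm of $H^{-\sigma}(M)$ is given by $\|h\|_{-\sigma}^2=\sum_j\gamma_j^{2\sigma}\langle h,e_j\rangle^2$.

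**Definition 2.** *Put $f_y(x)=P(Y=y\mid X=x)-\pi_y$ and $h_y=f_y\rho$. With $X'$ an independent copy of $X$, define*
$$\mathcal N_\sigma(Y)=\sum_y\|h_y\|_{-\sigma}^2,\qquad \mathcal E(Y)=\sum_y\mathbb E\,\frac{f_y(X)f_y(X')}{|X-X'|}.$$

From now on $X$ is a regular representation and $s=(d-1)/2$. The constants $c,C$, and those implicit in $\asymp$, may depend on $M,\rho_\pm,\pi_0$ and on the fixed parameters named in each statement. They do not otherwise depend on the labels.

### 2.2 The Sobolev Law

**Theorem 1. (Sobolev law)**

*(i) For every $\varepsilon>0$,*
$$c_\varepsilon\,\mathcal N_{s+\varepsilon}(Y)\le SI(X;Y)\le C\,\mathcal N_s(Y).\tag{1}$$

*(ii) If $M$ is exposed, then (1) holds with $\varepsilon=0$, so that*
$$SI(X;Y)\asymp\sum_y\sum_j\gamma_j^{\,d-1}\langle h_y,e_j\rangle^2.\tag{2}$$

*(iii) For every $M$, $\mathcal N_s(Y)\asymp\mathcal E(Y)$.*

*The constants in the lower bounds on SMI do not depend on $\pi_0$.*

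**Remark 1. (SMI and MI)** Pinsker's inequality and the $\chi^2$ bound give $I(X;Y)\asymp\mathcal N_0(Y)$. So MI counts label structure at all scales equally, while SMI discounts scale $\gamma$ by $\gamma^{d-1}$. The exponent is set by the dimension of the manifold, even when its linear span is much larger.

## 3 CONNECTION TO MARGIN, ID AND DEPTH

**Overview.** We first read (2) as a statement about margin. We then bound the increase in SMI from $X$ to a later layer $T=F(X)$.

### 3.1 SMI and Margin

**Definition 3.** *A balanced label $Y\in\{\pm1\}$ is **$(\gamma,\eta)$-separated**, with $0<\gamma\le1$ and $\eta<1/2$, if there are sets $A_{+1},A_{-1}\subset M$ at distance at least $\gamma$ with $P(X\in A_Y)\ge1-\eta$.*

**Corollary 1.1. (Margin bound)** *If $M$ is exposed and $Y$ is $(\gamma,\eta)$-separated, then*
$$SI(X;Y)\ge c(1-2\eta)^2\gamma^{d-1}.$$
*The exponent cannot be lowered. For general $M$, the bound holds with any exponent larger than $d-1$.*

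**Remark 2. (A converse)** Let $\mathcal A(\gamma)^2=\sum_y\sum_{\gamma_j\ge\gamma}\langle h_y,e_j\rangle^2$ be the label energy visible to predictors that vary on scales of at least $\gamma$. Then (2) says that $SI(X;Y)\asymp\int_0^1\gamma^{d-2}\mathcal A(\gamma)^2\,d\gamma$. Hence SMI is large only if part of the label is predictable at a large scale.

### 3.2 SMI and ID Across Layers

The next theorem assumes nothing about the distribution of the later layer. Its ID is measured by the rank of the Jacobian along $M$.

**Theorem 2. (DPI for smooth networks)** *Let $F:M\to\mathbb R^{D'}$ be smooth, and let $2\le r\le d$. Suppose that the derivatives of $F$ of orders $1,\dots,2d$ have norm at most $B$, and that the $r$-th largest singular value of $dF$ is at least $1/B$ everywhere. Then*
$$SI(F(X);Y)\le C\,\mathcal N_{(r-1)/2}(Y).\tag{3}$$
*If $M$ is exposed, it follows that*
$$SI(F(X);Y)^{\frac1{r-1}}\le C\;SI(X;Y)^{\frac1{d-1}}.\tag{4}$$
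*For general $M$, we have $SI(F(X);Y)\le C\,SI(X;Y)^\alpha$ for each fixed $\alpha\in(0,\frac{r-1}{d-1})$. The constants depend on $F$ only through $B$, and not on the width $D'$. For all $2\le r\le d$, the exponent $\frac{r-1}{d-1}$ cannot be increased, even for linear $F$.*

**Remark 3. (Why SMI grows with depth)** When $r=d$, inequality (4) allows only a constant-factor gain. For a fixed $B$, an unbounded gain therefore requires the Jacobian to degenerate. This fits two reported patterns: ID falls in the late layers of convolutional networks (Ansuini et al., 2019), and SMI rises mainly in those layers (Wongso et al., 2023). We have not tested this explanation experimentally.

Networks that are only Lipschitz can do much more, but they too obey a DPI.

**Theorem 3. (DPI for Lipschitz networks)** *Let $d\ge3$, and let $F:M\to\mathbb R^{D'}$ be $\Lambda$-Lipschitz. Suppose that for some real $r>1$,*
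$$P(|F(X)-z|\le\tau)\le(A\tau)^r\quad\text{for all }z\text{ and }\tau>0.$$
*Put $\bar r=\min(r-1,4)$. Then*
$$SI(F(X);Y)\le C\,SI(X;Y)^\alpha\quad\text{for each fixed }\ 0<\alpha<\frac{\bar r}{\bar r+4}\cdot\frac2{d-1}.$$
*The constant depends on $F$ only through $A\Lambda$ and $r$. No such bound holds in general with $\alpha>2/(d-1)$, even for uniformly bi-Lipschitz maps with $r=d$.*

For $r\ge5$, the best Lipschitz exponent thus lies between $1/(d-1)$ and $2/(d-1)$. For smooth maps of full rank it is $1$.

## 4 MEMORIZATION AND GENERALIZATION

**Overview.** In this section labels lie in $\{\pm1\}$ and the representation $X$ is fixed.

### 4.1 Memorization

We model memorization by giving each of $n$ examples its own cell of the feature manifold. Let $A_1,\dots,A_n$ partition $M$, each with diameter at most $C_0n^{-1/d}$ and probability at least $c_0/n$.

**Theorem 4. (Label noise)** *Let $M$ be exposed. Let $Y^*$ be a function of $X$ that is constant on each cell, with $|\mathbb EY^*|\le1/2$. Obtain $\widetilde Y$ by flipping the label of each cell independently with probability $p\le1/2$. For all sufficiently large $n$,*
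$$\mathbb E_{\rm flips}\,SI(X;\widetilde Y)\asymp(1-2p)^2\,SI(X;Y^*)+p\,n^{-(d-1)/d}.$$
*The constants and the threshold on $n$ depend only on $M,\rho_\pm,c_0,C_0$.*

The first term is the surviving signal, and the second is a memorization floor. MI does not separate the two, since $I(X;\widetilde Y)=H(\widetilde Y)$ for every outcome of the flips.

### 4.2 Generalization

The upper bound in (1) turns SMI into a guarantee. Given i.i.d. examples $(X_i,Y_i)$, consider the unnormalized form of the inverse-distance rule of Shepard (1968),
$$u_n(x)=\frac1n\sum_{i=1}^n\frac{Y_i}{|x-X_i|}.$$

**Theorem 5. (SMI is usable)** *Let $d\ge3$, $\mathbb EY=0$ and $\delta=SI(X;Y)$. There is a constant $c_1>0$ such that, with $t=c_1\min(1,n\delta)$,*
$$\mathbb E\,(Y-t\,u_n(X))^2\le1-c\min(\delta,n\delta^2).$$
*The expectation is over the sample and an independent test example. Conversely, for every learner, every $n$ and every sufficiently small $\delta$, some balanced label with $SI(X;Y)\asymp\delta$ forces an expected squared loss of at least $1-C\min(\delta,n\delta^2)$.*

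**Remark 4. (Weak and strong learning)** Theorem 5 needs no tangent condition and no smoothness of the labels. It gives a gain of order $\delta$ from $1/\delta$ samples. A gain of constant order can cost more. Random labels on $N$ cells need order $N$ samples, and on an exposed manifold their expected SMI is $\delta\asymp N^{-(d-1)/d}$. The cost is then of order $\delta^{-d/(d-1)}$.

## 5 REFLECTIONS

**Summary of Contributions:** On exposed closed manifolds, one formula describes how SMI depends on margin, ID and label noise, and it limits what smooth layers can do to SMI.

**Comparing Networks:** Wongso et al. (2023) ask for a refinement of SMI that can be compared across models. Theorem 2 suggests $SI^{1/(d-1)}$, which removes the dependence of the exponent on ID. The remaining constants still depend on the geometry.

**Limitations:** The constants in the lower bounds come from a compactness argument, and we do not control how any of the constants depend on $d$. Boundaries and vanishing densities are outside the model. We have not determined whether $\varepsilon$ can be removed from (1) for every manifold, or the exact exponent in Theorem 3. Theorem 5 does not cover features trained on the same sample.

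# SUPPLEMENTARY MATERIAL

## A ON THE THEORY

Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and let $B_R$ be the ball of radius $R$ about the origin in $\mathbb R^d$. Integrals over $M$ are taken against volume. Information is measured in nats, which affects only constants.

Besides Sard's theorem and basic facts about Sobolev spaces, we use two standard results (Hörmander, 1985, Section 18.1 and Appendix C.6).

**(P)** Classical pseudodifferential operators and their principal symbols are invariant under changes of coordinates. On a closed manifold, an operator $L$ of order $-2\sigma$ satisfies $|\langle Lh,h\rangle|\le C\|h\|_{-\sigma}^2$. If its principal symbol is positive, Gårding's inequality holds:
$$\mathrm{Re}\langle Lh,h\rangle\ge c\|h\|_{-\sigma}^2-C\|h\|_{-\sigma-1/2}^2.$$

**(M)** Let $G_\theta$ be a smooth family of functions. Suppose that $G_{\theta_0}$ has a critical point whose Hessian is indefinite, meaning that it has eigenvalues of both signs. Near that point, and for $\theta$ near $\theta_0$, there are coordinates depending smoothly on $\theta$ in which $G_\theta=y_1y_2+g(y_3,\dots,y_d,\theta)$. This is the Morse lemma with parameters.

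### A.1 Reduction to a Quadratic Form

For $F:M\to\mathbb R^{D'}$, a standard Gaussian vector $g\in\mathbb R^{D'}$ and $h\in L^2(M)$, put $G=g^TF$ and
$$Q_F(h)=\mathbb E_g\,\mathbb E\Big[\mathbb E\big[(h/\rho)(X)\mid G(X)\big]^2\Big]=\mathbb E_g\sup_\psi\frac{\big(\int_M\psi(G)h\big)^2}{\int_M\psi(G)^2\rho}.$$
The supremum is over bounded Borel functions $\psi$. The map $h\mapsto Q_F(h)^{1/2}$ is a seminorm.

Since $P(Y=y\mid G(X))-\pi_y=\mathbb E[f_y(X)\mid G(X)]$, Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$ give
$$\tfrac12\sum_yQ_F(h_y)\le SI(F(X);Y)\le\pi_0^{-1}\sum_yQ_F(h_y).\tag{5}$$
We write $Q$ for $Q_F$ when $F$ is the inclusion $M\subset\mathbb R^D$.

### A.2 Proof of the Upper Bounds in (1) and (3)

Fix $2\le r\le d$ and put $\sigma=(r-1)/2$. Write $x=(x',x'')\in\mathbb R^r\times\mathbb R^{d-r}$. For a smooth function $\varphi$ on $B_2$ and $a\in\mathbb R^r$, let
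$$G_a(x)=a\cdot x'+\varphi(x).$$
Let $[\varphi]$ be the largest operator norm on $B_2$ of its derivatives of orders $1,\dots,d$. Let $R_ah$ be the density of the image of $h\,dx$ under $G_a$. In both lemmas, $h\in L^2(\mathbb R^d)$ is supported in $B_1$.

**Lemma 1.** *If $[\varphi]\le K$, then $\int_{|a|\le K}\|R_ah\|_{L^2(\mathbb R)}^2\,da\le C(d,K)\|h\|_{H^{-\sigma}}^2$.*

*Proof.* Take $\chi\in C_c^\infty(B_2)$ equal to one on $B_1$. For $\omega\in\mathbb R$ and $k\in L^2(\{|a|\le K\})$, let
$$v(x)=\chi(x)e^{i\omega\varphi(x)}\int k(a)e^{i\omega a\cdot x'}da.$$
Each of the first $d$ derivatives of $v$ costs a factor of at most $C\langle\omega\rangle$, and may multiply $k$ by a coordinate of $a$. The $L^2(B_2)$ norm of the integral is at most $C\langle\omega\rangle^{-r/2}\|k\|_2$. This follows from Plancherel's theorem in $x'$ when $|\omega|\ge1$, and from Cauchy–Schwarz otherwise. Hence
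$$\int|\hat v(\xi)|^2\big(1+|\xi|/\langle\omega\rangle\big)^{2d}d\xi\le C\langle\omega\rangle^{-r}\|k\|_2^2.$$
Pairing $v$ with $h$ and taking the supremum over $k$ gives
$$\int_{|a|\le K}\Big|\int e^{i\omega G_a}h\,dx\Big|^2da\le C\langle\omega\rangle^{-r}\int|\hat h(\xi)|^2\big(1+|\xi|/\langle\omega\rangle\big)^{-2d}d\xi.$$
Splitting at $\langle\omega\rangle=\langle\xi\rangle$ and using $r\geq2$, we find
$$\int\langle\omega\rangle^{-r}\big(1+|\xi|/\langle\omega\rangle\big)^{-2d}d\omega\le C\langle\xi\rangle^{1-r}.$$
Integrate the previous bound in $\omega$ and apply Plancherel's theorem on $\mathbb R$. □

The next lemma includes the division by the projected density. Let
$$q_a(h)=\sup_\psi\Big(\int\psi(G_a)h\,dx\Big)^2\Big/\int_{B_2}\psi(G_a)^2dx.$$

**Lemma 2.** *If $[\varphi]\le1$, then $\int_{|a|\le1}q_a(h)\,da\le C(d)\|h\|_{H^{-\sigma}}^2$.*

*Proof.* **Step 1: cells whose size matches the gradient.** Let $\mathcal L=d^{-1/2}\mathbb Z^d$. Choose a smooth $\beta\ge0$, supported in $B_1$, whose translates by $\mathcal L$ sum to one. Put $\eta_j=2^{-j}$ and $\beta_{j,z}(x)=\beta((x-z)/\eta_j)$ for $z\in\eta_j\mathcal L$. For $j\ge3$, define on $B_1$
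$$P_j=\sum_z\beta_{j,z}\,\mathbf 1\{|\nabla G_a(z)|\ge20\eta_j\}.$$
Since $|\nabla G_a|\le2$, we have $P_3=0$. Also $0\le P_j\le1$, and $P_j\to1$ wherever $\nabla G_a\ne0$. Each $x$ is critical for at most one $a$. By Fubini's theorem, $h=\sum_{j\ge4}(P_j-P_{j-1})h$ in $L^2$ for almost every $a$.

Fix $j\geq4$ and write $\eta=\eta_j$. Let $\kappa=(z,\tilde z)$ range over the pairs for which $\beta_\kappa=\beta_{j,z}\beta_{j-1,\tilde z}$ does not vanish identically on $B_1$. Then $P_j-P_{j-1}=\sum_\kappa c_\kappa(a)\beta_\kappa$, where
$$c_\kappa(a)=\mathbf 1\{|\nabla G_a(z)|\ge20\eta\}-\mathbf 1\{|\nabla G_a(\tilde z)|\ge40\eta\}.$$
We have $|z-\tilde z|\le3\eta$, and $\nabla G_a$ is 1-Lipschitz. So $c_\kappa(a)\in\{0,1\}$, and
$$c_\kappa(a)=1\ \Longrightarrow\ 20\eta\le|\nabla G_a(z)|\le43\eta.\tag{6}$$
The balls $B(z,5\eta)$ lie in $B_2$ and have bounded overlap as $\kappa$ varies.

**Step 2: level sets through a selected cell are large.** Suppose $c_\kappa(a)=1$. Put $m=|\nabla G_a(z)|$, $e=\nabla G_a(z)/m$ and $J=G_a(B(z,\eta))$. On $B(z,5\eta)$, we have $\partial_eG_a\ge3m/4$ and $|\nabla G_a|\le5m/4$.

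Take $w\perp e$ with $|w|\le\eta$. Every point of $J$ is within $5m\eta/2$ of $G_a(z+w)$. Hence the segment $\{z+w+\tau e:|\tau|\le4\eta\}$ maps monotonically onto an interval containing $J$. Changing variables on these segments and integrating in $w$ gives
$$\int_{B(z,5\eta)}\psi(G_a)^2dx\ge c\,\frac{\eta^{d-1}}m\int_J\psi^2\,dt\ge c\,\eta^{d-2}\int_J\psi^2\,dt.$$
The function $R_a(\beta_\kappa h)$ is supported in $\bar J$. Cauchy–Schwarz, first in $t$ and then in $\kappa$, now yields
$$q_a(h)^{1/2}\le C\sum_{j\ge4}\Big(\eta_j^{2-d}\sum_\kappa c_\kappa(a)\|R_a(\beta_\kappa h)\|_2^2\Big)^{1/2}.\tag{7}$$

**Step 3: rescaling.** Fix $\kappa$ with $c_\kappa(a)=1$ for some $a$. By (6), $|\nabla_{x''}\varphi(z)|\le43\eta$. We have
$$G_a(z+\eta y)=G_a(z)+\eta^2\big(\tilde a\cdot y'+\tilde\varphi(y)\big),$$
where
$$\tilde a=\frac{a+\nabla_{x'}\varphi(z)}\eta,\qquad\tilde\varphi(y)=\frac{\varphi(z+\eta y)-\varphi(z)-\eta\nabla_{x'}\varphi(z)\cdot y'}{\eta^2}.$$
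Here $[\tilde\varphi]\le45$, and $|\tilde a|\le43$ whenever $c_\kappa(a)=1$.

Put $h_\kappa(y)=(\beta_\kappa h)(z+\eta y)$. The rescaling multiplies the squared $L^2$ norm of the projected density by $\eta^{2d-2}$, and $da=\eta^rd\tilde a$. Lemma 1 gives
$$\int c_\kappa(a)\|R_a(\beta_\kappa h)\|_2^2\,da\le C\eta^{2d-2+r}\|h_\kappa\|_{H^{-\sigma}}^2.\tag{8}$$

The functions $\beta_\kappa(\eta\,\cdot)$ have uniformly bounded derivatives and bounded overlap. So the map $(v_\kappa)\mapsto\sum_\kappa\beta_\kappa(\eta\,\cdot)v_\kappa$ is bounded from $\ell^2(H^k)$ to $H^k$ for $k=0$ and $k=d$. By interpolation it is bounded for $k=\sigma$. Taking adjoints, and using $\langle\eta\xi\rangle\ge\eta\langle\xi\rangle$, we obtain
$$\sum_\kappa\|h_\kappa\|_{H^{-\sigma}}^2\le C\|h(\eta\,\cdot)\|_{H^{-\sigma}}^2\le C\eta^{-d-(r-1)}\|h\|_{H^{-\sigma}}^2.\tag{9}$$

The powers of $\eta$ in (7), (8) and (9) add up to
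$$(2-d)+(2d-2+r)-(d+r-1)=1.$$
By Minkowski's inequality, $\big(\int q_a\,da\big)^{1/2}\le C\sum_j\eta_j^{1/2}\|h\|_{H^{-\sigma}}$, and the series converges. □

**From charts to $M$.** Let $F$ be as in Theorem 2. Near each point of $M$, rotate $\mathbb R^{D'}$ so that $F=(F_1,F_2)$, where $F_1\in\mathbb R^r$ and the singular values of $dF_1$ at that point are at least $1/B$. The inverse function theorem gives a chart onto $B_2$ in which $F_1=\mathrm{const}+\ell x'$. The scale $\ell>0$, and the $C^{2d}$ norms of the chart and its inverse, are controlled by $M$ and $B$.

A bounded number of the corresponding balls $B_1$ cover $M$. Multiplication by a subordinate partition of unity, and passage to a chart, are bounded on $H^{-\sigma}$. Since $Q_F^{1/2}$ is a seminorm, we may assume that $h$ is supported in one such ball. The denominator in $Q_F$ is then at least $c\int_{B_2}\psi(G)^2dx$.

Split $g=(a,b)$ accordingly. Up to an affine change of its values, $G=a\cdot x'+\varphi_b(x)$ with $\varphi_b=\ell^{-1}b^T(F_2-F_2(0))$. Sobolev embedding gives $[\varphi_b]\le C\|\varphi_b\|_{H^{2d}(B_2)}$. The last expression is the norm of a Gaussian vector in a Hilbert space, with second moment bounded in terms of $M$ and $B$. So all moments of $L_b=1+[\varphi_b]$ are bounded independently of $D'$.

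Fix $b$. Split $\mathbb R^r$ into the ball $|a|\le L_b$, indexed by $k=0$, and the shells $2^{k-1}L_b<|a|\le2^kL_b$ for $k\ge1$. On the $k$-th piece, divide $G$ by $2^kL_b$. This leaves $q_a$ unchanged and makes Lemma 2 applicable. The Gaussian density on that piece is at most $C\exp(-4^k/8)$. Therefore
$$\mathbb E_a\,q_a(h)\le C\sum_{k\ge0}(2^kL_b)^re^{-4^k/8}\|h\|_{-\sigma}^2\le CL_b^r\|h\|_{-\sigma}^2.$$
Averaging over $b$ gives $Q_F(h)\le C\|h\|_{-\sigma}^2$. With (5), this proves (3). Taking $F$ to be the inclusion and $r=d$ proves the upper bound in (1). □

### A.3 Proof of the Rest of Theorem 1

Now let $G_\theta(x)=\theta^Tx$ on $M$, and let $R_\theta h$ be the density of the image of $h$ under $G_\theta$. It exists for almost every $\theta$, because the critical set of $G_\theta$ is then null. With $v_\theta=R_\theta1$,
$$Q(h)=\mathbb E_\theta\int\frac{(R_\theta h)^2}{R_\theta\rho}dt\ge\frac1{\rho_+}\mathbb E_\theta\int\frac{(R_\theta h)^2}{v_\theta}dt.\tag{10}$$

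Call $(\theta,t)$ *regular* if $G_\theta$ has no critical point on the level $t$. Call it *good* if every critical point on that level has an indefinite Hessian. Write $\hat\zeta=\zeta/|\zeta|$, and let $N_x$ be the normal space of $M$ at $x$.

**Lemma 3.** *For every $x\in M$ and nonzero $\xi\in T_xM$, there is $\zeta\in\xi+N_x$ such that $(\hat\zeta,\hat\zeta^Tx)$ is good. If $M$ is exposed, this pair can be taken regular.*

*Proof.* Let $E=\mathbb R\xi\oplus N_x$. Let $\Psi(z)$ be the orthogonal projection of $z-x$ onto $E$, for $z\in M$. For $\zeta\in E$, the level set in question is the zero set of $g_\zeta=\zeta^T\Psi$. It suffices to show that almost every $\zeta\in E$ has the required property, since we can then rescale to make its tangential part equal to $\xi$.

Let $Z=\Psi^{-1}(0)$. On $(M\setminus Z)\times E$, the map $(z,\zeta)\mapsto g_\zeta(z)$ is a submersion. By the parametric form of Sard's theorem, for almost every $\zeta$ the function $g_\zeta$ has no critical zero outside $Z$. If $M$ is exposed, then $Z=\{x\}$, and $x$ is not critical when $\zeta^T\xi\ne0$. This proves the second claim.

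In general, $E^\perp$ has dimension $d-1$, so $d\Psi$ has rank at least one everywhere. Let $Z_k\subset Z$ be the set where the rank is $k\geq1$. It is covered by countably many charts $y=(y',y'')\in\mathbb R^k\times\mathbb R^{d-k}$ in which $\Psi=(y',\Psi'(y))$, for a suitable basis of $E$. In such a chart, the map $H=(y',\partial_{y''}\Psi')$ vanishes on $Z_k$.

The zero set of $H$ is covered by countably many submanifolds $S$, in such a way that each zero $z$ lies on some $S$ with $T_zS=\ker dH(z)$. To see this, sort the zeros by the rank of $dH$. Near each zero, take the common zero set of a maximal family of components with independent differentials, and then pass to a countable subcover for each rank.

In dual coordinates on $E$, we have $\partial_{y_1}g_\zeta=\zeta_1+\zeta'\cdot\partial_{y_1}\Psi'$, where $\zeta'$ does not include $\zeta_1$. By the theorems of Sard and Fubini, for almost every $\zeta$, zero is a regular value of $\partial_{y_1}g_\zeta$ restricted to each $S$.

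Take such a $\zeta$ and a critical point $z\in Z_k$ of $g_\zeta$. There is then a vector $u\in\ker dH(z)$ with $\mathrm{Hess}\,g_\zeta(u,\partial_{y_1})\ne0$. The condition $u\in\ker dH(z)$ says that $u$ has no $y'$ component and that $\partial_u\partial_{y''}\Psi'(z)=0$. Hence $\mathrm{Hess}\,g_\zeta(u,u)=0$. The Hessian thus has negative determinant on the span of $u$ and $\partial_{y_1}$, so it is indefinite. □

**Lemma 4.** *Every good pair has a neighborhood $U\times J$ such that $\operatorname{ess\,sup}_{\theta\in U}\|v_\theta\|_{L^p(J)}<\infty$ for all $p<\infty$. For a regular pair, this also holds for $p=\infty$.*

*Proof.* Cover the compact level set by finitely many charts depending smoothly on $\theta$. In each chart we may arrange that $G_\theta=y_1$, or that $G_\theta$ has the form in (M). For small $U$ and $J$, these charts cover $G_\theta^{-1}(J)$.

A chart of the first kind contributes a bounded density. For the second kind, the image of Lebesgue measure on a square under $y_1y_2$ has a compactly supported density bounded by $C(1+\log_+(1/|t|))$. This lies in $L^p$ for every finite $p$. Translating by $g$ and integrating over $y_3,\dots,y_d$ preserves the bound. □

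**Choice of a weight.** The unit tangent bundle of $M$ is compact. Lemmas 3 and 4 therefore give a smooth $w(\theta,t)\ge0$, supported in finitely many of these neighborhoods, such that $W(x,\zeta)=w(\hat\zeta,\hat\zeta^Tx)$ satisfies
$$\text{for all }x\text{ and }\xi\ne0,\quad W(x,\zeta)>0\ \text{ for some }\zeta\in\xi+N_x.\tag{11}$$
If $M$ is exposed, use regular pairs and set $\varepsilon=0$. Otherwise fix $\varepsilon>0$, so that $H^\varepsilon(\mathbb R)\subset L^q(\mathbb R)$ for some $q>2$.

In both cases, Lemma 4 and Hölder's inequality give $\int w^2v_\theta\phi^2dt\le C\|\phi\|_{H^\varepsilon}^2$. By Cauchy–Schwarz, duality and (10),
$$Q(h)\ge c\,Q_w(h),\qquad Q_w(h):=\mathbb E_\theta\|w(\theta,\cdot)R_\theta h\|_{H^{-\varepsilon}(\mathbb R)}^2.\tag{12}$$

**The form $Q_w$ is elliptic.** Plancherel's theorem and polar coordinates give
$$Q_w(h)=c\int_{\mathbb R^D}|\zeta|^{1-D}\langle\zeta\rangle^{-2\varepsilon}\Big|\int_MW(x,\zeta)e^{-i\zeta^Tx}h(x)\Big|^2d\zeta.$$
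Bounded frequencies contribute a smooth kernel. The remaining kernel is the restriction to $M\times M$ of the kernel of a classical pseudodifferential operator on $\mathbb R^D$. That operator has order $1-D-2\varepsilon$ and principal symbol $cW^2|\zeta|^{1-D-2\varepsilon}$.

Pass to tubular coordinates around $M$, using (P). Restricting the kernel to $M\times M$ amounts to integrating the symbol over the $D-d$ normal frequencies. Since $d>1$, the order is less than $-(D-d)$. So this integral converges together with all its derivatives, and it raises the order by $D-d$.

Thus $Q_w(h)=\langle Lh,h\rangle$, first for smooth $h$ and then for $h\in L^2$ by density. The operator $L$ on $M$ has order $-2(s+\varepsilon)$ and principal symbol
$$c\int_{N_x}W(x,\xi+\nu)^2\,|\xi+\nu|^{1-D-2\varepsilon}d\nu.$$
This is positive by (11). Gårding's inequality gives
$$Q_w(h)\ge c\|h\|_{-s-\varepsilon}^2-C\|h\|_{-s-\varepsilon-1/2}^2.\tag{13}$$

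**Removing the error term.** Let
$$Q_0(h)=\mathbb E_\theta\int_0^1\Big|\int_Me^{-i\omega\theta^Tx}h(x)\Big|^2d\omega.$$
Cauchy–Schwarz gives $Q_0\le Q$. Moreover, $Q_0^{1/2}$ is a continuous norm on every $H^{-\sigma}(M)$, because the Fourier transform of a nonzero compactly supported distribution cannot vanish on a ball.

The embedding $H^{-s-\varepsilon}\subset H^{-s-\varepsilon-1/2}$ is compact. Hence, for every $\tau>0$,
$$\|h\|_{-s-\varepsilon-1/2}^2\le\tau\|h\|_{-s-\varepsilon}^2+C_\tau Q_0(h).\tag{14}$$
Indeed, if (14) failed for some $\tau$, there would be a sequence bounded in $H^{-s-\varepsilon}$, of unit norm in the weaker space, with $Q_0\to0$. A subsequential limit would be nonzero and have $Q_0=0$.

Combining (12)–(14) with small $\tau$ gives $Q(h)\ge c\|h\|_{-s-\varepsilon}^2$. By (5), this proves the lower bounds in (i) and (ii), with constants independent of $\pi_0$.

**Part (iii).** Take $w\equiv1$ and $\varepsilon=0$. The density of $\theta^Tz$ at zero is $c_D/|z|$, so
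$$Q_w(h)=c_D\,\mathcal C(h),\qquad\mathcal C(h):=\iint\frac{h(x)h(x')}{|x-x'|}.$$
The symbol computation above applies unchanged. So (P) gives $\mathcal C(h)\le C\|h\|_{-s}^2$ and (13). Plancherel's theorem gives $Q_0\le CQ_w$, and (14) then yields $\mathcal C(h)\asymp\|h\|_{-s}^2$. Finally, $\mathcal E(Y)=\sum_y\mathcal C(h_y)$. □

### A.4 Proof of Theorem 2

Inequality (3) was proved in A.2. Since $\mathcal N_0(Y)\le2\rho_+$, Hölder's inequality for the spectral sums gives
$$\mathcal N_\sigma(Y)\le C\,\mathcal N_{\sigma'}(Y)^{\sigma/\sigma'}\qquad(0<\sigma\le\sigma').\tag{15}$$
Take $\sigma=(r-1)/2$ and $\sigma'=s+\varepsilon$, and apply the lower bound in Theorem 1. This proves both DPIs.

For sharpness, let $U$ be uniform on $(\mathbb R/2\pi\mathbb Z)^d$, and put
$$X=\iota(U),\qquad\iota(u)=(\cos u_i,\sin u_i)_{i\le d},\qquad Y_k=\mathrm{sign}\cos(kU_1).$$
This flat torus lies on a sphere, so it is exposed. The Fourier coefficients of $Y_k$ sit at the frequencies $(\pm jk,0,\dots,0)$ with $j$ odd, and have size of order $1/j$. By (2),
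$$SI(X;Y_k)\asymp k^{-(d-1)}.\tag{16}$$
Let $F$ keep the first $2r$ coordinates. Then $F(X)$ is uniform on the corresponding $r$-dimensional torus, and the same calculation gives $SI(F(X);Y_k)\asymp k^{-(r-1)}$. Letting $k\to\infty$ rules out every larger exponent. □

### A.5 Proof of Theorem 3

Rescale and translate $F$ so that $\Lambda=1$ and $|F|\le\mathrm{diam}(M)$. Fix $h=h_y$, so that $|h|\le\rho$. Let $G=g^TF$, and let $\nu$ and $p$ be the images of $h$ and $\rho$ under $G$. Let $\phi_\tau$ be the $N(0,\tau^2)$ density, with $\tau\le1$.

**The smoothed slice.** Put $u=(1-\Delta)^{-1}h$, so that $\|u\|_2^2+\|\nabla u\|_2^2=\|h\|_{-1}^2$. For bounded $\psi$, let $\bar\psi=\psi*\phi_\tau$. Then
$$\int_M\bar\psi(G)h=\int_M\big(\bar\psi(G)u+\bar\psi'(G)\nabla G\cdot\nabla u\big).$$
Cauchy–Schwarz gives $\bar\psi^2\le\psi^2*\phi_\tau$ and $(\bar\psi')^2\le\tau^{-2}\psi^2*\phi_\tau$. Also $\mathbb E_g(\nabla G\cdot\nabla u)^2\le|\nabla u|^2$ almost everywhere. Using $\rho\ge\rho_-$ and taking the supremum over $\psi$, we obtain
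$$\mathbb E_g\int\frac{(\nu*\phi_\tau)^2}{p*\phi_\tau}\le C\tau^{-2}\|h\|_{-1}^2.\tag{17}$$

**The smoothing error.** Let $m$ be either $\nu$ or $p$. The small-ball assumption gives
$$\mathbb E_g|\hat m(\omega)|^2\le\mathbb E\,e^{-\omega^2|F(X)-F(X')|^2/2}\le C\langle\omega\rangle^{-r}.$$
So $m$ has an $L^2$ density for almost every $g$, and
$$\mathbb E_g\|m-m*\phi_\tau\|_2^2\le C\int\min(1,\tau|\omega|)^4\langle\omega\rangle^{-r}d\omega\le C\tau^{\bar r}\log(e/\tau).$$
Given $X$, the variable $G(X)$ is a centered Gaussian with bounded variance. Hence the expected mass of $p$ and of $p*\phi_\tau$ outside $|t|\le C\sqrt{\log(e/\tau)}$ is at most $C\tau^2$. Cauchy–Schwarz on this interval gives
$$\mathbb E_g\|m-m*\phi_\tau\|_1\le C\tau^{\bar r/2}\log(e/\tau).\tag{18}$$

**Conclusion.** The function $(a,b)\mapsto a^2/b$ is Lipschitz on the convex cone $|a|\le b$. So (17) and (18) imply
$$Q_F(h)\le C\tau^{-2}\|h\|_{-1}^2+C\tau^{\bar r/2}\log(e/\tau).$$
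Take $\tau=\min\big(1,\mathcal N_1(Y)^{2/(\bar r+4)}\big)$. By (5), $SI(F(X);Y)\le C\mathcal N_1(Y)^{\alpha'}$ for each positive $\alpha'<\bar r/(\bar r+4)$. Since $d\ge3$, (15) and (1) give $\mathcal N_1(Y)\le C\,SI(X;Y)^{1/(s+\varepsilon)}$. Taking $\varepsilon$ small proves the bound.

**The limit on the exponent.** On the torus of A.4, let $\Phi_k$ replace $u_2$ by
$$u_2+\frac{\cos(ku_1)\sin u_2}{2k}$$
and fix the other coordinates. These maps are uniformly bi-Lipschitz bijections. The law of $T_k=\iota(\Phi_k(U))$ has a density between $2/3$ and $2$ relative to the uniform law. A Taylor expansion gives
$$\mathbb E\big[Y_k\cos\big(\Phi_k(U)_2\big)\big]=-\frac1{2\pi k}+O(k^{-2}).$$
This is a correlation with a fixed eigenfunction on the torus. Applying (2) to $T_k$ gives $SI(T_k;Y_k)\ge ck^{-2}$ for large $k$. Comparison with (16) rules out every $\alpha>2/(d-1)$. □

### A.6 Proof of Corollary 1.1

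For binary labels, put $h=(\mathbb E[Y\mid X=\cdot]-\mathbb EY)\rho$. Then $h=2h_{+1}=-2h_{-1}$.

Mollify, at scale $\gamma/2$, the function that equals $1$ on the $\gamma/2$-neighborhood of $A_{+1}$ and $-1$ elsewhere. The result $u$ satisfies $|u|\le1$ and $u=\pm1$ on $A_{\pm1}$. Its derivatives of order $k$ are $O(\gamma^{-k})$, so interpolation gives $\|u\|_{H^\sigma(M)}\le C_\sigma\gamma^{-\sigma}$. Therefore
$$1-2\eta\le\mathbb E[Yu(X)]=\langle h,u\rangle\le C_\sigma\gamma^{-\sigma}\|h\|_{-\sigma}.$$
Apply Theorem 1 with $\sigma=s$ or $\sigma=s+\varepsilon$.

The labels $Y_k$ of A.4 are $(c/k,1/3)$-separated by the sets $\{\pm\cos(ku_1)\ge1/2\}$. So (16) proves sharpness. □

### A.7 Proof of Theorem 4

Let $\mu_i=P(X\in A_i)\asymp1/n$ and $k_i=(\mathbf 1_{A_i}-\mu_i)\rho$. The noisy label function is $\tilde h=\sum_i\tilde y_ik_i$, and the clean one is $h^*=\sum_iy_i^*k_i$. By independence of the flips,
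$$\mathbb E\,\mathcal C(\tilde h)=(1-2p)^2\mathcal C(h^*)+4p(1-p)\sum_i\mathcal C(k_i).$$

We have $\mathcal C(\mathbf 1_{A_i}\rho)\ge\mu_i^2/\mathrm{diam}(A_i)$ and $\mathcal C(\mathbf 1_{A_i}\rho)\le C\mu_i\,\mathrm{diam}(A_i)^{d-1}$. So this energy is of order $n^{-2+1/d}$, whereas $\mathcal C(\mu_i\rho)=O(n^{-2})$. Since $\mathcal C^{1/2}$ is a norm, $\sum_i\mathcal C(k_i)\asymp n^{-(d-1)/d}$ for large $n$.

Theorem 1 gives $\mathcal C(h^*)\asymp SI(X;Y^*)$. It also gives $SI(X;\widetilde Y)\ge c\,\mathcal C(\tilde h)$ for every outcome of the flips, and the reverse bound whenever $|\sum_i\mu_i\tilde y_i|\le3/4$. By Chebyshev's inequality, this last condition fails with probability at most $Cp/n$. Since SMI is at most $\log2$, that event contributes at most $Cp/n\le Cp\,n^{-(d-1)/d}$. □

### A.8 Proof of Theorem 5

Let $K$ be the integral operator on $L^2(M)$ with kernel $1/|x-x'|$. By A.3, it is bounded and positive semidefinite. Put $e=\mathcal C(h)=\langle Kh,h\rangle$. Parts (i) and (iii) of Theorem 1 give $e\ge c\delta$.

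Since $\mathbb EY=0$, we have $\mathbb E[Yu_n(X)]=e$. Moreover,
$$\mathbb Eu_n(X)^2\le\rho_+\|Kh\|_2^2+\frac1n\mathbb E|X-X'|^{-2}\le Ce+\frac Cn.$$
Here we used $K^2\preceq\|K\|K$, and $d\ge3$ for the finiteness of the last expectation. Thus
$$1-\mathbb E(Y-tu_n(X))^2\ge2te-Ct^2e-Ct^2/n.$$
Take $t=c_1\min(1,n\delta)$ with $c_1$ small. Each negative term is then at most $te/2$, so the gain is at least $te\ge c\min(\delta,n\delta^2)$.

For the converse, fix a nonzero smooth $u$ with $|u|\le1$ and $\mathbb Eu(X)=0$. Let $S$ be a uniform sign, and let $\mathbb E[Y\mid X,S]=S\sqrt\delta\,u(X)$. For either value of $S$, the label is balanced and (1) gives $SI(X;Y)\asymp\delta$.

Averaged over $S$, no learner gains more than the posterior mean does. That gain is
$$\delta\;\mathbb Eu(X)^2\cdot\mathbb E\big[\mathbb E[S\mid\text{sample}]^2\big].$$
The last factor is at most $1$. By Pinsker's inequality and conditional independence of the examples, it is also at most
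$$2I(S;\text{sample})\le2n\,I(S;X_1,Y_1)\le Cn\delta.$$
So for at least one value of $S$, the gain is at most $C\min(\delta,n\delta^2)$. □
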